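\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\F}{\mathcal F}
\newcommand{\Sc}{\mathcal S}

\begin{document}

\title{Optimal Soft Targeting of Group Average Treatment Effects:\\ Exact Minimax Variance with a Nonparametric Risk Score}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Treatment effects in a high-risk population can be estimated more precisely by borrowing from lower-risk participants with the same risk score. Zhang, Zhao, Zeng and Wang (2026) proved asymptotic normality of such an estimator under a logistic score model and a prespecified treatment-effect basis, without a guarantee that it improves on using high-risk participants alone. For studies that record risk status, we remove both modeling conditions and determine the smallest attainable variance. Hard and soft targeting are two members of a family indexed by a function of the score, and the best member solves a Sturm--Liouville equation. A cross-fitted ridge estimator attains its variance and gives valid confidence intervals. We then find the exact local minimax variance when only the error rates of the nuisance estimates are known. As these rates deteriorate, the effect remains root-$n$ estimable, but the optimal variance moves among five explicit values, ending at the variance of the high-risk-only analysis. The transitions occur exactly where one of three products of errors is of order $n^{-1/2}$. In particular, the score must in general be estimated at rate $o(n^{-1/4})$ for full efficiency, and a slower rate can increase the optimal variance by an arbitrarily large factor.
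\end{abstract}

\section{Introduction}

Prevention studies, including those of Alzheimer's disease, often concern a high-risk minority of the cohort and ask how its response to treatment varies across subgroups. Let $A\in\{0,1\}$ be the treatment, $Y(a)$ a potential outcome, $H$ the indicator of high risk, $Z$ a subgroup label and $X$ the remaining covariates. The group average treatment effect of interest is
\[
\psi(z)=E\{Y(1)-Y(0)\mid H=1,Z=z\}.
\]
The hard-restriction (HR) estimator applies debiased machine learning \citep{dml,park} to the participants with $H=1$ and discards everyone else.

\citet{zhang} proposed to use the whole cohort. They assume that $H$ carries no information about the mean effect given $Z$ and the risk score $W=\Pr(H=1\mid X,Z)$, and they replace the weight $H$ by an estimate of $W$. Their Theorem~1 treats Setting~I, in which $H$ is recorded, and shows that this risk-score-weighted (RSW) estimator is asymptotically normal. It needs a correct logistic model of fixed dimension for $W$ (their condition B3) and a fixed basis that preserves the target (B4 and B5). They prove a variance reduction when $W$ is known and residuals are homoskedastic, and note that it may be lost when $W$ is estimated. This leaves open how much precision their assumption can provide, and how well $W$ must be estimated to obtain it.

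Related work gives efficient estimators when exchangeability holds given the observed covariates, for principal strata \citep{jiang}, transported effects \citep{zeng} and external controls \citep{li}. See also \citet{qiu} and \citet{borrow} for recent approaches to borrowing. Optimal use of a moment restriction with observed conditioning variables is classical \citep{chamberlain,chensantos}. Here the conditioning variable is an unknown regression function. Estimating such a variable adds a derivative term to influence functions \citep{hahnridder} and complicates regression on it \citep{wu}. For lower bounds we use the structure-agnostic formulation of \citet{bkw}, in which only the accuracy of the nuisance estimates is known. That work and \citet{jin} determine minimax rates up to constants. In our problem the rate is $n^{-1/2}$ throughout, so the question is the constant.

This paper (i) embeds hard and soft targeting in one family of orthogonal estimators; (ii) proves asymptotic normality and variance consistency for a data-driven member that is as precise as the best one, without conditions B3--B5; and (iii) proves a matching lower bound over all estimators, which gives the exact minimax variance away from three critical error rates and shows that the rate conditions on the score are sharp. To our knowledge, neither the variance bound nor its dependence on these rates was previously known.

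\section{Methods}

We observe $n$ independent copies of $O=(Y,A,X,Z,H)$, with empirical mean $\Pn$. Fix $z$ and write $\psi=\psi(z)$, $G=\mathbb I(Z=z)$ and $q=E(GH)$. We assume $0<W<1$ and $q>0$. For $a,h\in\{0,1\}$, define the following functions of $(X,Z)$:
\begin{gather*}
\pi_h=\Pr(A=1\mid X,Z,H=h),\qquad \mu_{a,h}=E(Y\mid X,Z,H=h,A=a),\\
\gamma_h=\mu_{1,h}-\mu_{0,h},\qquad \Delta=\gamma_1-\gamma_0 .
\end{gather*}
We write $\Delta\equiv0$ when $G\Delta=0$ almost surely.

\subsection{Identification and assumptions}

The causal assumptions are as follows. \textbf{(A1) Consistency:} $Y=Y(A)$. \textbf{(A2$'$) Unconfoundedness:} $Y(a)\perp\!\!\!\perp A\mid X,Z,H$. \textbf{(A3) Positivity:} $\pi_0$ and $\pi_1$ are bounded away from zero and one. \textbf{(A4) Treatment-effect sufficiency:}
\[
E\{Y(1)-Y(0)\mid H,W,Z\}=E\{Y(1)-Y(0)\mid W,Z\}.
\]
These are the assumptions of \citet{zhang}, except that the recorded status $H$ joins the adjustment set. Their (A2) conditions on $(X,Z)$ only, and neither version implies the other. Both hold in randomized trials and in their simulation designs, and their HR benchmark already relies on (A2$'$) for $H=1$.

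Under (A1)--(A3), $\psi=E(GH\gamma_1)/q$. Moreover $H\perp\!\!\!\perp X\mid W,Z$, so the left side of (A4) at $H=h$ is $E(\gamma_h\mid W,Z)$. Hence (A4) is equivalent to a restriction on the observed law:
\begin{equation}\label{eq:restr}
E(\Delta\mid W,Z)=0 .
\end{equation}
This is weaker than exchangeability of effects given all covariates, which would say that $\Delta=0$.

\subsection{A family of targeting estimators}

Define the weighted residual, the doubly robust signal and the unnormalized HR influence function by
\[
R=\frac{A-\pi_H}{\pi_H(1-\pi_H)}(Y-\mu_{A,H}),\qquad \Gamma=\gamma_H+R,\qquad \xi=GH(\Gamma-\psi),
\]
and let $\sigma_h^2=E(R^2\mid X,Z,H=h)$. Let $\F$ be the Sobolev space of functions on $[0,1]$ with three square-integrable derivatives. Its Hilbert norm $\|\cdot\|$ dominates the $C^2$ norm. By \eqref{eq:restr}, $E\{G\phi(W)\Delta\}=0$ for every $\phi\in\F$. The orthogonal version of this moment is
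\[
m_\phi=\phi(W)S+\phi'(W)T,\qquad
S=G\Big\{\Delta+\frac{H-W}{W(1-W)}R\Big\},\qquad T=G\Delta(H-W).
\]
Subtracting an estimate of $\Pn m_\phi/q$ from HR leaves the target unchanged and gives the variance
\[
V(\phi)=q^{-2}E(\xi-m_\phi)^2 .
\]
For a subspace $\Phi\subset\F$, put $V(\Phi)=\inf_{\phi\in\Phi}V(\phi)$.

The choice $\phi=0$ is hard restriction, with variance $V_{\rm HR}=V(0)$. For $\phi_{\rm soft}(w)=w(1-w)$, direct calculation gives
\[
\xi-m_{\phi_{\rm soft}}=G\big[W(\Gamma-\psi)+(H-W)\{W\gamma_1+(1-W)\gamma_0-\psi\}\big],
\]
which is risk-score weighting with a correction for estimating $W$. Three subspaces play a special role:
\[
L_W=\mathrm{span}\{1,w\},\qquad L_1=\mathrm{span}\{w\},\qquad L_0=\mathrm{span}\{1-w\}.
\]
Estimating $m_\phi$ produces three bias terms that involve the error in $W$. They multiply it by itself, by the error in $\gamma_1$, and by the error in $\gamma_0$. These terms vanish on $L_W$, $L_1$ and $L_0$, respectively (Appendix~\ref{app:bias}).

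\subsection{Cross-fitted estimator}

Choose a closed subspace $\Phi\subset\F$. The default is $\Phi^\circ=\{\phi\in\F:\phi(0)=\phi(1)=0\}$, which contains both $0$ and $\phi_{\rm soft}$. If $W$ is bounded away from zero and one, then $V(\Phi^\circ)=V(\F)$.

First, estimate $W$, $\pi_h$ and $\mu_{a,h}$ by arbitrary learners, cross-fitted over a fixed number of balanced folds. Hats denote the resulting out-of-fold values. Second, set $\widehat q=\Pn(GH)$, $\widehat\psi_{\rm HR}=\Pn(GH\widehat\Gamma)/\widehat q$ and $\widehat\xi=GH(\widehat\Gamma-\widehat\psi_{\rm HR})$. Third, solve a ridge regression and subtract its fitted mean:
\begin{gather*}
\widehat\phi=\arg\min_{\phi\in\Phi}\ \Pn(\widehat\xi-\widehat m_\phi)^2+\lambda_n\|\phi\|^2,\\
\widehat\psi=\widehat\psi_{\rm HR}-\widehat q^{\,-1}\Pn\widehat m_{\widehat\phi},\qquad
\widehat V=\widehat q^{\,-2}\,\Pn(\widehat\xi-\widehat m_{\widehat\phi})^2 .
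\end{gather*}
Since $\widehat m_\phi$ is linear in $\phi$, the minimization reduces to an $n\times n$ linear system.

\subsection{Inference and optimality}

Let $d_W$, $d_\pi$ and $d_h$ be the $L_2$ errors of $\widehat W$, of $(\widehat\pi_0,\widehat\pi_1)$ and of $(\widehat\mu_{0,h},\widehat\mu_{1,h})$. They are computed under the law of $(X,Z)$ and maximized over folds. Besides consistency and the usual condition $d_\pi(d_0+d_1)=o_p(n^{-1/2})$, we require
\begin{equation}\label{eq:rates}
d_Wd_j=o_p(n^{-1/2})\quad\text{for each }j\in\{W,0,1\}\text{ such that }\Phi\not\subset L_j .
\end{equation}
The case $j=W$ is omitted if $\Delta\equiv0$. A correct logistic model has $d_W=O_p(n^{-1/2})$, so it makes \eqref{eq:rates} automatic.

\begin{theorem}[Inference with a nonparametric score]\label{thm:inf}
Suppose that (A1), (A2$'$), (A3), (A4) and conditions C1--C2 of Appendix~\ref{app:reg} hold. Let $m^*$ be the $L_2$ projection of $\xi$ on the closure of $\{m_\phi:\phi\in\Phi\}$. Then
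\[
\sqrt n(\widehat\psi-\psi)=\sqrt n\,\Pn\{q^{-1}(\xi-m^*)\}+o_p(1)\rightsquigarrow N\{0,V(\Phi)\},
\]
and $\widehat V\to_pV(\Phi)$. If $V(\Phi)>0$, the interval $\widehat\psi\pm z_{1-\alpha/2}(\widehat V/n)^{1/2}$ has limiting coverage $1-\alpha$. For the default class, $V(\Phi^\circ)\le\min\{V_{\rm HR},V(\phi_{\rm soft})\}$.
\end{theorem}

We next ask whether any estimator can have a smaller variance, or the same variance under weaker rates. Fix a law $P_*$ with $|Y|\le B$ and deterministic error levels $\delta_W,\delta_0,\delta_1,\delta_\pi$ depending on $n$. Let $\mathcal P_n$ consist of the laws $P$ that satisfy the causal assumptions and $|Y|\le B$, lie within total variation distance $(\delta_W+\delta_0+\delta_1)^{1/2}$ of $P_*$, and obey
\[
\|W_P-W_{P_*}\|_{P,2}\le\delta_W,\qquad
\|\mu_{a,h,P}-\mu_{a,h,P_*}\|_{P,2}\le\delta_h,\qquad
\|\pi_{h,P}-\pi_{h,P_*}\|_{P,2}\le\delta_\pi
\]
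for all $a,h$. Thus the nuisance functions of $P_*$ act as externally trained estimates with the stated accuracy. Define
\[
\mathcal R_n=\inf_{\widetilde\psi}\ \sup_{P\in\mathcal P_n}\ nE_P\{\widetilde\psi-\psi(P)\}^2 ,
\]
where the infimum is over all estimators, including those that depend on $P_*$. For $J\subset\{W,0,1\}$, write $\Phi_J=\bigcap_{j\in J}L_j$, with $\Phi_\emptyset=\F$.

\begin{theorem}[Minimax variance]\label{thm:mm}
Let $P_*$ satisfy the causal assumptions and condition C3 of Appendix~\ref{app:reg}, and evaluate $V$ at $P_*$. Suppose that $\sqrt n\,\delta_\pi(\delta_0+\delta_1)\to0$ and that, for $j\in\{W,0,1\}$,
\[
\delta_j\to0,\qquad \sqrt n\,\delta_j\to\infty,\qquad \sqrt n\,\delta_W\delta_j\to\rho_j\in[0,\infty].
\]
If $\Delta\equiv0$ under $P_*$, redefine $\rho_W=0$. Put $J_+=\{j:\rho_j>0\}$ and $J_\infty=\{j:\rho_j=\infty\}$. Then
\begin{equation}\label{eq:mm}
V(\Phi_{J_\infty})\le\liminf_n\mathcal R_n\le\limsup_n\mathcal R_n\le V(\Phi_{J_+}).
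\end{equation}
If the two ends differ, the first and last inequalities are both strict. In particular, $\mathcal R_n$ has the limits in Table~\ref{tab}.
\end{theorem}

\begin{table}[h]
\centering
\caption{Exact minimax variance away from the critical rates.}\label{tab}
\begin{tabular}{cccll}
\toprule
$\rho_1$&$\rho_0$&$\rho_W$&Usable functions $\phi$&$\lim\mathcal R_n$\\
\midrule
$0$&$0$&$0$&all&$V(\F)$\\
$0$&$0$&$\infty$&affine&$V(L_W)$\\
$\infty$&$0$&any&multiples of $w$&$V(L_1)$\\
$0$&$\infty$&any&multiples of $1-w$&$V(L_0)$\\
$\infty$&$\infty$&any&zero only&$V_{\rm HR}$\\
\bottomrule
\end{tabular}
\end{table}

In each row, the estimator of Theorem~\ref{thm:inf} with the listed class has the listed asymptotic variance, without knowledge of $P_*$. The strictness statement shows that
\[
\mathcal R_n\to V(\F)\quad\text{if and only if}\quad V(\Phi_{J_+})=V(\F).
\]
Hence, whenever $V(\F)<V(L_W)$, all three conditions in \eqref{eq:rates} are necessary for full efficiency (two if $\Delta\equiv0$), and $o(n^{-1/2})$ cannot be relaxed to $O(n^{-1/2})$. The lower bounds allow $\delta_\pi=0$, so they apply to randomized trials.

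\subsection{Efficiency comparison}

Assume C3, and let $f$ be the density of $W$ on $\{Z=z\}$. Write $v_S,v_T,c_S,c_T$ for the conditional means of $S^2,T^2,\xi S,\xi T$ given $W=w$ and $Z=z$. Given $(W,Z)$, the variables $S$ and $T$ are centered and uncorrelated, so
\[
q^2V(\phi)=E\xi^2+\int\{v_S\phi^2-2c_S\phi+v_T\phi'^2-2c_T\phi'\}f\,dw .
\]
For $\Phi=\F$, the proof of Lemma~\ref{lem:tan} shows that $m^*=\phi_*(W)S+\phi_*'(W)T$ for some function $\phi_*$, where the second term is absent if $\Delta\equiv0$. The normal equations are
\begin{equation}\label{eq:normal}
\int\{(v_S\phi_*-c_S)\phi+(v_T\phi_*'-c_T)\phi'\}f\,dw=0\qquad(\phi\in\F).
\end{equation}
This is the weak form, with natural boundary conditions, of the Sturm--Liouville equation
\[
\{f(v_T\phi_*'-c_T)\}'=f(v_S\phi_*-c_S).
\]
When $\Delta\equiv0$ the derivative terms disappear. With $\bar\sigma_h^2=E(\sigma_h^2\mid W=w,Z=z)$, the solution is the inverse-variance weight
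\[
\phi_*(w)=\frac{w(1-w)\bar\sigma_1^2}{(1-w)\bar\sigma_1^2+w\bar\sigma_0^2}.
\]
In that case $\phi_{\rm soft}$ is optimal exactly when $\bar\sigma_0^2=\bar\sigma_1^2$.

The gain over hard restriction is always strict. Indeed,
\[
E(\xi m_\phi)=E\big[G\phi(W)\sigma_1^2+GW(\gamma_1-\psi)\Delta\{\phi(W)+(1-W)\phi'(W)\}\big],
\]
and for $\phi(w)=1-w$ this equals $E\{G(1-W)\sigma_1^2\}>0$. Thus $V(\F)\le V(L_0)<V_{\rm HR}$. When $\delta_0=\delta_1$, Theorem~\ref{thm:mm} therefore says that hard restriction can be improved in the minimax sense if and only if $\delta_W\delta_1=O(n^{-1/2})$.

If conditions B3--B5 of \citet{zhang} also hold, RSW may gain further precision from them. When both their Theorem~1 and ours apply, the two estimators are asymptotically linear with consistently estimated influence values. The convex combination with the smallest estimated variance is then asymptotically at least as precise as either.

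\section{Analytic examples}

Take one subgroup, $W=\operatorname{expit}(X_1)$ uniform on $(1/4,3/4)$, an independent random sign $X_2$, and $\pi_h=1/2$. Let
\[
Y=-\beta A(1-H)X_2\pm\sigma_H(W)/2,
\]
with a further independent random sign. Then $\Delta=\beta X_2$, $\psi=0$ and $q=1/2$. Both examples below satisfy (A4) and C3, and
\[
V(\phi)=4E\Big[\frac{(W-\phi)^2\sigma_1^2}{W}+\frac{\phi^2\sigma_0^2}{1-W}+\beta^2\{\phi^2+W(1-W)\phi'^2\}\Big].
\]

\paragraph{(1) Every transition changes the variance}
Let $\beta=\sigma_0=\sigma_1=1$. A smooth solution of \eqref{eq:normal} must satisfy $\phi'(1/4)=\phi'(3/4)=0$ and
\[
[1+\{w(1-w)\}^{-1}]\phi-\{w(1-w)\phi'\}'=1 .
\]
No affine function does so. By strict convexity and the symmetry $w\mapsto1-w$, the best affine function is a constant. Since $E(\xi m_\phi)=E\phi(W)$, this constant is nonzero, and both $L_0$ and $L_1$ improve on $\phi=0$. Hence
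\[
V(\F)<V(L_W)<V(L_0)=V(L_1)<V_{\rm HR}.
\]

\paragraph{(2) The gaps are unbounded}
Let $\beta=\eta$, and let $(\sigma_1^2,\sigma_0^2)$ equal $(\eta,1)$ for $w\le1/2$ and $(1,\eta)$ for $w>1/2$. Approximating $w\,\mathbb I(w>1/2)$ in $L_2$ by a smooth function shows that $V(\F)\to0$ as $\eta\downarrow0$. This function has positive $L_2$ distance from the quadratic polynomials, so $V(L_W)$, $V(\phi_{\rm soft})$ and $V_{\rm HR}$ stay bounded away from zero.

The logistic model is correct here, and the mean effect given $W$ is zero, so every basis preserves the target. The RSW influence function is $q^{-1}k(W)R$ plus a function of $(X,H,A)$, where $k$ is the least-squares projection of $W$ on the basis. If the basis contains an intercept, then $Ek(W)=1/2$. Because $E(R^2\mid W)\ge1/2$, the RSW variance is at least $1/2$. Its ratio to $V(\F)$ is therefore unbounded, even under the conditions of \citet{zhang}.

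\section{Discussion}

Treatment-effect sufficiency supplies one moment condition for each function of the risk score. The accuracy of the learners determines whether all, two, one or none of these conditions can be used, and no other estimator recovers the rest.

The results have limits. At a critical rate, Theorem~\ref{thm:mm} locates the minimax risk strictly between two variances but does not evaluate it. The lower bounds concern procedures that know only error rates, and additional smoothness could change the thresholds. The penalty $\lambda_n$ must decrease slowly, and we have not studied its choice in finite samples. Finally, we do not treat Setting~II of \citet{zhang}. There $H$ and $Y$ are never observed together, so the moments $m_\phi$ are unavailable.

\appendix
\section{Theoretical results}

\subsection{Regularity conditions}\label{app:reg}

\paragraph{C1 (moments and overlap)}
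The variables $Y$ and $\mu_{a,h}$ have finite fourth moments. The $\widehat\pi_h$ are bounded away from zero and one, and $0<\widehat W<1$. Either $\Phi\subset\Phi^\circ$, or both $W$ and $\widehat W$ are bounded away from zero and one.

\paragraph{C2 (rates and penalty)}
With the sum taken over the indices required in \eqref{eq:rates}, let
\[
\mathcal E_n=n^{-1/2}+d_W^{1/2}+d_\pi^{1/2}+d_0+d_1+\sqrt n\Big\{d_\pi(d_0+d_1)+\sum_jd_Wd_j\Big\}.
\]
We require $\lambda_n\to0$ and $\mathcal E_n=O_p(\lambda_n^2)$. Such a sequence exists whenever $\mathcal E_n=o_p(1)$. If $\mathcal E_n$ decays polynomially, $\lambda_n=1/\log n$ suffices.

\paragraph{C3 (central law)}
The outcome is bounded and the $\sigma_h^2$ are bounded away from zero. On $\{Z=z\}$, the score takes values in an open interval $I$ whose closure lies in $(0,1)$. It has a density $f$, normalized by $E\{Gk(W)\}=\int kf$, that is bounded away from zero and infinity on compact subsets of $I$. Either $\Delta\equiv0$, or $E(\Delta^2\mid W=w,Z=z)$ is bounded away from zero on compact subsets of $I$.

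\subsection{Population estimating equations}\label{app:bias}

Treat the hatted nuisance functions as fixed, and put $d=W-\widehat W$ and $e_h=\gamma_h-\widehat\gamma_h$. The usual doubly robust calculation gives $E(\widehat R\mid X,Z,H=h)=e_h+r_h$, where
\[
r_h=(\pi_h-\widehat\pi_h)\Big\{\frac{\mu_{1,h}-\widehat\mu_{1,h}}{\widehat\pi_h}+\frac{\mu_{0,h}-\widehat\mu_{0,h}}{1-\widehat\pi_h}\Big\}.
\]
Therefore
\begin{equation}\label{eq:hrbias}
E\{GH(\widehat\Gamma-\psi)\}=E(GWr_1).
\end{equation}
On $\{Z=z\}$, the conditional mean of $\widehat m_\phi$ given $X$ is
\[
\{\phi(\widehat W)+\phi'(\widehat W)d\}\widehat\Delta
+\phi(\widehat W)\Big\{\frac{W}{\widehat W}(e_1+r_1)-\frac{1-W}{1-\widehat W}(e_0+r_0)\Big\}.
\]
Substitute $\widehat\Delta=\Delta-e_1+e_0$ and subtract $E\{G\phi(W)\Delta\}=0$ to obtain
\begin{equation}\label{eq:bias}
\begin{split}
E\widehat m_\phi={}&-E\big[G\Delta\{\phi(W)-\phi(\widehat W)-\phi'(\widehat W)d\}\big]\\
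&+E\Big[Gde_1\Big\{\frac{\phi(\widehat W)}{\widehat W}-\phi'(\widehat W)\Big\}\Big]
+E\Big[Gde_0\Big\{\frac{\phi(\widehat W)}{1-\widehat W}+\phi'(\widehat W)\Big\}\Big]\\
&+E\Big[G\phi(\widehat W)\Big\{\frac{Wr_1}{\widehat W}-\frac{(1-W)r_0}{1-\widehat W}\Big\}\Big].
\end{split}
\end{equation}
Under C1, the functions $\phi$, $\phi'$, $\phi(w)/w$ and $\phi(w)/(1-w)$ are bounded and Lipschitz on the relevant range, with constants at most $C\|\phi\|$. For $\phi\in\Phi^\circ$ this follows from $\phi(w)/w=\int_0^1\phi'(sw)\,ds$ and its analogue at $w=1$. The four terms of \eqref{eq:bias} are thus bounded by $C\|\phi\|$ times
\[
d_W^2,\qquad d_Wd_1,\qquad d_Wd_0,\qquad d_\pi(d_0+d_1).
\]
The first three vanish on $L_W$, $L_1$ and $L_0$, respectively. The first also vanishes if $\Delta\equiv0$.

\subsection{Proof of the inference theorem}

\paragraph{Step 1: Nuisance remainders}
Write $\lambda=\lambda_n$. By the Riesz representation theorem, $m_\phi=\langle\phi,M\rangle$ and $\widehat m_\phi=\langle\phi,\widehat M\rangle$ for $\Phi$-valued random elements $M$ and $\widehat M$. The Lipschitz bounds above give $\|M\|\le C(|\Delta|+|R|)$ and
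\[
\|\widehat M-M\|\le C\{|\widehat\Delta-\Delta|+|\widehat R-R|+|d|(|\Delta|+|R|)\}.
\]
In particular $E\|M\|^4<\infty$, and $EM=0$ by \eqref{eq:restr}. For $|g|\le1$ we have $\|gk\|_2\le\|g\|_2^{1/2}\|k\|_4$. Apply this with $g=d$ and with $g=\widehat\pi_H-\pi_H$. Given the training data of a fold, the $L_2$ norms of $\|\widehat M-M\|$ and $\widehat\Gamma-\Gamma$ are then at most $C\mathcal E_n$.

By \eqref{eq:hrbias} and \eqref{eq:bias}, the conditional means of $\widehat M$ and $GH(\widehat\Gamma-\psi)$ have norm at most $C\mathcal E_n/\sqrt n$. Chebyshev's inequality in the Hilbert space $\Phi$, applied fold by fold, yields
\begin{equation}\label{eq:step1}
\|\Pn(\widehat M-M)\|=O_p(\lambda^2/\sqrt n),\qquad
\widehat\psi_{\rm HR}-\psi=q^{-1}\Pn\xi+o_p(n^{-1/2}).
\end{equation}
Markov's inequality also gives $\Pn\|\widehat M-M\|^2+\Pn(\widehat\xi-\xi)^2=O_p(\lambda^4)$.

\paragraph{Step 2: The ridge coefficient}
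Let $K=E(M\otimes M)$ and $g=E(\xi M)$, with sample versions $\widehat K=\Pn(\widehat M\otimes\widehat M)$ and $\widehat g=\Pn(\widehat\xi\widehat M)$. Step~1 and the fourth moments imply
\[
\|\widehat K-K\|_{\rm op}+\|\widehat g-g\|=O_p(\lambda^2).
\]
The deterministic function $\phi_\lambda=(K+\lambda)^{-1}g$ minimizes $E(\xi-m_\phi)^2+\lambda\|\phi\|^2$ over $\Phi$. Comparison with zero gives $\|\phi_\lambda\|=O(\lambda^{-1/2})$. Comparison with each fixed $\phi$ gives $V(\phi_\lambda)\to V(\Phi)$, and hence $\|m_{\phi_\lambda}-m^*\|_2\to0$ by Pythagoras' theorem. Finally,
\[
\widehat\phi-\phi_\lambda=(\widehat K+\lambda)^{-1}\{\widehat g-g-(\widehat K-K)\phi_\lambda\}=O_p(\lambda^{1/2}).
\]

\paragraph{Step 3: Linearization and variance consistency}
Decompose
\[
\widehat m_{\widehat\phi}-m^*=\langle\widehat\phi,\widehat M-M\rangle+\langle\widehat\phi-\phi_\lambda,M\rangle+(m_{\phi_\lambda}-m^*).
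\]
Each term has empirical mean $o_p(n^{-1/2})$. For the first this follows from \eqref{eq:step1}, for the second from $\|\Pn M\|=O_p(n^{-1/2})$, and for the third from Chebyshev's inequality. Each term also has empirical second moment $o_p(1)$. The expansion and the consistency of $\widehat V$ follow, and the central limit theorem completes the proof.\hfill$\square$

\subsection{Proof of the minimax upper bound}

Fix $\phi\in\F$ and use the nuisance functions of $P_*$ as the hatted functions. Let $\widetilde\psi_\phi$ be $\Pn(GH\widehat\Gamma-\widehat m_\phi)/\widehat q$, truncated to $[-2B,2B]$ and set to zero if $\widehat q=0$.

Uniformly over $P\in\mathcal P_n$, Hoeffding's inequality gives $\widehat q=q+o(1)$ outside an event of probability $o(1/n)$. The summands are bounded and $P\to P_*$ in total variation. Hence $\psi(P)\to\psi(P_*)$ by \eqref{eq:hrbias}, and the variance of $GH\{\widehat\Gamma-\psi(P)\}-\widehat m_\phi$ tends to $q^2V(\phi)$. Since the bias \eqref{eq:hrbias} is $o(n^{-1/2})$,
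\[
\limsup_n\mathcal R_n\le V(\phi)+q^{-2}b(\phi)^2,\qquad
b(\phi)=\limsup_n\sup_{P\in\mathcal P_n}\sqrt n\,|E_P\widehat m_\phi| .
\]
By \eqref{eq:bias}, $b$ is a finite seminorm on $\Phi_{J_\infty}$ and vanishes on $\Phi_{J_+}$. This remains true when $\rho_W$ has been redefined as zero. In that case $\Delta_P=e_1-e_0$ on $\{Z=z\}$, so the first term of \eqref{eq:bias} is $O\{\delta_W(\delta_0+\delta_1)\}$. It is present only for nonaffine $\phi$, and such a $\phi$ lies in neither $L_0$ nor $L_1$.

Taking the infimum over $\Phi_{J_+}$ proves the last inequality of \eqref{eq:mm}. If the two ends differ, $\Phi_{J_+}$ is finite-dimensional and contains a minimizer $\phi_0$. Choose $\phi_1\in\Phi_{J_\infty}$ with $V(\phi_1)<V(\phi_0)$. At $\phi=\phi_0+a(\phi_1-\phi_0)$ with $0<a<1$, convexity bounds the limiting risk by
\[
V(\phi_0)-a\{V(\phi_0)-V(\phi_1)\}+a^2q^{-2}b(\phi_1)^2 .
\]
For small $a$ this is less than $V(\phi_0)$.\hfill$\square$

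\subsection{Proof of the minimax lower bound}

The idea is that certain local violations of \eqref{eq:restr} cannot be distinguished from mixtures of laws that satisfy it exactly. The mixture hides a small perturbation of the score in the fine structure of $X$. Using rapidly varying nuisance functions to defeat an information bound goes back to \citet{ritovbickel} and \citet{robinsritov}. The additional difficulty here is that perturbing $W$ changes the conditioning variable in \eqref{eq:restr}.

Unmarked quantities refer to $P_*$. All perturbations are supported on $\{Z=z\}$, and we omit $Z=z$ from conditioning events.

\paragraph{Step 1: Local directions}
Let $\mathcal L$ be the Hilbert space of centered $s\in L_2(P_*)$ that vanish off $\{Z=z\}$ and satisfy
\begin{equation}\label{eq:noA}
E(s\mid X,H,A)=E(s\mid X,H).
\end{equation}
It contains $\xi$ and every $m_\phi$. For bounded $s\in\mathcal L$, define
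\[
k_S(w)=f(w)E(sS\mid W=w),\qquad k_T(w)=f(w)E(sT\mid W=w).
\]
Let $\Sc_J$ be the linear space of bounded $s\in\mathcal L$ such that $k_S,k_T\in C_c^\infty(I)$ and
\begin{equation}\label{eq:ode}
k_S-k_T'+F_W''-\frac{F_1'}{w}+\frac{F_0'}{1-w}=0
\end{equation}
for some $F_W,F_0,F_1\in C_c^\infty(I)$ with $F_j=0$ for $j\notin J$.

\begin{lemma}\label{lem:tan}
The orthogonal complement of $\Sc_J$ in $\mathcal L$ is the closure of $\{m_\phi:\phi\in\Phi_J\}$. Hence the projection of $\xi$ on the closure of $\Sc_J$ has squared norm $q^2V(\Phi_J)$.
\end{lemma}

\begin{proof}
For $s\in\Sc_J$ and $\phi\in\Phi_J$, integration by parts and \eqref{eq:ode} give
\[
E(sm_\phi)=\int\phi\,(k_S-k_T')=0 .
\]

Conversely, let $k\in\mathcal L$ be orthogonal to $\Sc_J$. If $\Delta\equiv0$, omit all terms involving $T$ below. The variables $1,S,T$ are bounded and conditionally orthogonal given $W$, and $v_S,v_T$ are bounded away from zero on compact subsets of $I$. Bounded centered functions of $W$ belong to $\Sc_J$, so $E(k\mid W)=0$. Put $\alpha=E(kS\mid W)/v_S$ and $\beta=E(kT\mid W)/v_T$. For a compact $I'\subset I$ and a bounded $g$ satisfying \eqref{eq:noA}, the function
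\[
G\,\mathbb I(W\in I')\Big\{g-E(g\mid W)-\frac{E(gS\mid W)}{v_S}S-\frac{E(gT\mid W)}{v_T}T\Big\}
\]
has $k_S=k_T=0$ and lies in $\Sc_J$. Its inner product with $k$ is $E\{\mathbb I(W\in I')g(k-\alpha S-\beta T)\}$. Such $g$ are dense among the square-integrable functions satisfying \eqref{eq:noA}, because the orthogonal projection $g\mapsto g-E(g\mid X,H,A)+E(g\mid X,H)$ preserves boundedness. Thus $k=\alpha S+\beta T$, with $\alpha,\beta$ locally square-integrable on $I$.

Any pair $k_S,k_T\in C_c^\infty(I)$ is generated by the bounded function
\[
s=\frac{k_S}{fv_S}S+\frac{k_T}{fv_T}T,\qquad\text{and}\qquad E(ks)=\int(\alpha k_S+\beta k_T).
\]
Unless $\Delta\equiv0$, taking $k_S=k_T'$ shows that $\beta$ is the weak derivative of $\alpha$. Next take $k_T=0$ and $k_S=F''$, $F'/w$ or $F'/(1-w)$. These choices show that $\alpha$ is affine if $W\in J$, that $\alpha/w$ is constant if $1\in J$, and that $\alpha/(1-w)$ is constant if $0\in J$. For $J\ne\emptyset$, it follows that $k=m_\alpha$ with $\alpha\in\Phi_J$.

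For $J=\emptyset$, it remains to approximate $\alpha$ by elements of $\F$ in the squared norm $\int(v_S\alpha^2+v_T\alpha'^2)f$. If $\Delta\equiv0$, this is the density of smooth functions in $L_2$ of a finite measure. Otherwise, first truncate $\alpha$ at $\pm N$. Then replace it outside a compact subinterval of $I$ by its values at the endpoints of that subinterval. Both operations converge by dominated convergence. Mollification completes the approximation, because $f$ is locally bounded.
\end{proof}

\paragraph{Step 2: Mixtures that satisfy the restriction}
Given $s\in\Sc_{J_+}$ and functions $F_j$ satisfying \eqref{eq:ode}, define the bounded functions
\[
\omega_W=\frac{\Delta F_W(W)}{f(W)E(\Delta^2\mid W)},\qquad \omega_h=\frac{F_h(W)}{f(W)}\quad(h=0,1),
\]
with $\omega_W=0$ if $F_W=0$. Call $s$ \emph{admissible} if the $F_j$ can be chosen so that $\|\omega_j\|_\infty\le c_*\rho_j$ for each $j$. Here $c_*>0$ is a sufficiently small constant depending only on $P_*$ and $B$.

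\begin{lemma}\label{lem:mix}
Let $s$ be admissible and let $dQ_s=(1+n^{-1/2}s)\,dP_*$. For large $n$ there are priors $\Pi_n$ on $\mathcal P_n$ such that $\int P^{\otimes n}d\Pi_n(P)$ and $Q_s^{\otimes n}$ have total variation distance $o(1)$. Uniformly on the support of $\Pi_n$,
\[
\sqrt n\{\psi(P)-\psi\}=E(s\xi)/q+o(1).
\]
\end{lemma}

\begin{proof}
Put $t=n^{-1/2}$ and $\epsilon=\delta_W/2$, so that $t/\epsilon\to0$. By \eqref{eq:noA},
\[
s=s_X+\frac{\ell\,(H-W)}{W(1-W)}+s_Y,
\]
where $s_X=E(s\mid X)$, $\ell=E\{s(H-W)\mid X\}$ and $E(s_Y\mid X,H,A)=0$. With $g_h=E(s_YR\mid X,H=h)$, we have
\begin{equation}\label{eq:sS}
E(sS\mid X)=s_X\Delta+g_1-g_0,\qquad E(sT\mid X)=\ell\Delta .
\end{equation}
The bounded variable $\zeta=R/\sigma_H^2$ satisfies $E(\zeta\mid X,H,A)=0$ and $E(\zeta R\mid X,H)=1$.

\emph{A law with a latent covariate.} Introduce $U\in\{-1,0,1\}$. Let $\kappa_{\pm1}=1/4$, $\kappa_0=1/2$, $\chi_{\pm1}=1$ and $\chi_0=-2$. Give $(X,U)$ the density
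\[
p_u=\kappa_u(1+ts_X)+\frac{tu\ell}{2\epsilon}+\frac{t\chi_u\omega_W}{\epsilon^2}
\]
with respect to the $P_*$-law of $X$ times counting measure. Given $X$ and $U=u$, draw $H$ with success probability $W_u=W+\epsilon u$, and draw $A$ with the unchanged propensity $\pi_H$. Draw $Y$ from its $P_*$-law given $(X,H,A)$, reweighted by $1+\tau_u$, where
\[
\tau_u=\frac{t\kappa_us_Y}{p_u}+\frac{tu\,\omega_H\zeta}{2\epsilon\,p_u\,W_u^H(1-W_u)^{1-H}} .
\]
For small $c_*$ and large $n$, admissibility gives $p_u\ge1/8$. It also gives
\begin{equation}\label{eq:tilt}
|\tau_u|\le\{Cc_*+o(1)\}\delta_H ,
\end{equation}
where $C$ depends only on $P_*$. The construction therefore defines a probability law. We have
\[
\sum_up_u=1+ts_X,\qquad \sum_up_uW_u=(1+ts_X)W+t\ell,\qquad \sum_u\kappa_uW_u=W,
\]
and the terms containing $\omega_H$ cancel when summed over $u$. Hence the marginal law of $O$ is exactly $Q_s$.

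\emph{The restriction nearly holds.} Reweighting by $1+\tau_u$ adds $E(\tau_uR\mid X,H=h)$ to $\gamma_h$. The difference $\Delta_u$ of the two conditional effects given $(X,U=u)$ thus satisfies
\[
p_u\Delta_u=p_u\Delta+t\kappa_u(g_1-g_0)+\frac{tu}{2\epsilon}\Big(\frac{\omega_1}{W_u}-\frac{\omega_0}{1-W_u}\Big).
\]
Use \eqref{eq:sS} and $E(\Delta\mid W)=0$. Under the latent law, the signed measure $E(G\Delta_U;\,W_U\in dy)$ has Lebesgue density
\[
t\sum_u\Big[\kappa_uk_S+\frac{u\,k_T}{2\epsilon}+\frac{\chi_uF_W}{\epsilon^2}
+\frac{u}{2\epsilon}\Big\{\frac{F_1}{y}-\frac{F_0}{1-y}\Big\}\Big],
\]
where $k_S$, $k_T$ and the $F_j$ are evaluated at $y-\epsilon u$. By Taylor's theorem, the sum equals the left side of \eqref{eq:ode} at $y$ plus $O(\epsilon^2)$, uniformly in $y$. The density is therefore $O(t\epsilon^2)$, and it is supported in a fixed compact subset of $I$. The density of $W_U$ is at least $f/8$. Consequently
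\begin{equation}\label{eq:near}
|E(\Delta_U\mid W_U)|\le C_st\epsilon^2 .
\end{equation}
Let $W'$ be $W_U$ rounded to the nearest multiple of $t\epsilon^2$. It takes finitely many values, and \eqref{eq:near} also holds conditionally on $W'$.

\emph{Removing the latent covariate.} Fix $n$. Use quantiles of $W$ to divide $\{Z=z\}$ into $N$ cells of equal $P_*$-probability. Attach independent uniform variables $\nu=(\nu_1,\ldots,\nu_N)$ to the cells. For $x$ in cell $i$, let $U_\nu(x)$ be the $\nu_i$-quantile of the conditional law of $U$ given $X=x$. Let $P_\nu$ be the law of $O$ obtained by using $U=U_\nu(X)$ in the construction above.

Given covariates in distinct cells, the variables $U_\nu(X_i)$ are independent and have the correct conditional laws. The mixture of $P_\nu^{\otimes n}$ over $\nu$ is thus within $O(n^2/N)$ of $Q_s^{\otimes n}$ in total variation. Moreover, the $P_\nu$-mean of a bounded function of $(O,U)$ supported on $\{Z=z\}$ is a sum of $N$ independent terms of size $O(1/N)$. Its expectation is the latent mean, so it converges in probability to that mean as $N\to\infty$.

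Apply this to $\xi$, to $GH$, and to the finitely many functions $G\mathbb I(W'=w)$ and $G\Delta_U\mathbb I(W'=w)$. Values of $W'$ with zero latent probability almost surely have zero $P_\nu$-probability. We can therefore choose $N\ge n^3$ so that, for a set of $\nu$ of probability at least $1-1/n$, the function $D_\nu(W')=E_{P_\nu}(\Delta_U\mid W')$ is bounded by $2C_st\epsilon^2$ and
\begin{equation}\label{eq:means}
|E_{P_\nu}\xi-tE(s\xi)|+|E_{P_\nu}(GH)-E_{Q_s}(GH)|\le t\epsilon^2 .
\end{equation}

\emph{Making the restriction exact.} For each such $\nu$, define $P_\nu'$ by two changes to $P_\nu$. Draw $H$ with success probability $W'$, and add $(1-H)D_\nu(W')\zeta$ to $\tau_U$. The covariate law is unchanged, the risk score is now $W'$, and $\gamma_0$ increases by $D_\nu(W')$. Hence $P_\nu'$ satisfies \eqref{eq:restr} exactly. Generating the potential outcomes independently of $A$ given $(X,Z,H)$ gives the remaining causal assumptions.

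We have $|W'-W|\le\delta_W$, and the propensity is unchanged. By \eqref{eq:tilt} and $t=o(\delta_h)$, each $\mu_{a,h}$ moves by at most $\delta_h$ when $c_*$ is small. The total variation distance from $P_*$ is $O(\delta_W+\delta_0+\delta_1)$. Thus $P_\nu'\in\mathcal P_n$ for large $n$. Let $\Pi_n$ be the law of $P'_\nu$ when $\nu$ is conditioned on the set above.

Since $dP_\nu'/dP_\nu=1+O(t\epsilon^2)$ uniformly, the $n$-fold products differ by $O(\epsilon^2)$ in Hellinger distance. This proves the total variation claim. Finally, every law $P$ with the same propensity as $P_*$ satisfies $\psi(P)-\psi=E_P\xi/E_P(GH)$. The expansion of $\psi(P_\nu')$ now follows from \eqref{eq:means}.
\end{proof}

\paragraph{Step 3: Reduction to a Gaussian experiment}
Take $s_1\in\Sc_{J_\infty}$ with $\|s_1\|_2=1$ and an admissible $s'\in\Sc_{J_+}$. Put $s_2=s'-E(s's_1)s_1$. Admissibility places no restriction on $\omega_j$ for $j\in J_\infty$. Hence $s=\theta s_1\pm s_2$ is admissible for every real $\theta$ and either sign. Give $\theta$ a finitely supported prior, and choose the sign uniformly and independently.

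The quantity $E(s\xi)/q$ takes finitely many values, so $\sqrt n(\widetilde\psi-\psi)$ may be truncated to a fixed bounded interval. By Lemma~\ref{lem:mix}, $\mathcal R_n$ is then at least the Bayes risk for estimating $E(s\xi)/q$ from $Q_s^{\otimes n}$, up to $o(1)$.

The log likelihood ratio of $Q_s^{\otimes n}$ to $P_*^{\otimes n}$ is $\sqrt n\,\Pn s-\|s\|_2^2/2+o_p(1)$. Under each of these alternatives, $(\sqrt n\,\Pn s_1,\sqrt n\,\Pn s_2)$ converges to a normal vector with independent coordinates, means $(\theta,\pm\|s_2\|_2^2)$ and variances $(1,\|s_2\|_2^2)$. The posterior variance is a bounded continuous function of the log likelihood ratios. Therefore the Bayes risks converge, and
\[
q^2\liminf_n\mathcal R_n\ge\{E(s_1\xi)\}^2B_1+\{E(s_2\xi)\}^2B_2(\|s_2\|_2).
\]
Here $B_1$ is the Bayes risk for $\theta$ in the model $N(\theta,1)$, whose supremum over finitely supported priors is the minimax risk, one. The term $B_2(a)$ is the Bayes risk for the sign in the model $N(\pm a,1)$. It is positive and decreasing in $a$.

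Let $\xi^*$ be the projection of $\xi$ on the closure of $\Sc_{J_\infty}$. It is nonzero by Lemma~\ref{lem:tan}, because for every $\phi$,
\[
q^2V(\phi)\ge E\Big[G\Big\{\frac{(W-\phi)^2\sigma_1^2}{W}+\frac{\phi^2\sigma_0^2}{1-W}\Big\}\Big]\ge c\,E(GW^2)>0 .
\]
Let $s_1\to\xi^*/\|\xi^*\|_2$. Since $\|s_2\|_2\le\|s'\|_2$, Lemma~\ref{lem:tan} gives
\[
\liminf_n\mathcal R_n\ge V(\Phi_{J_\infty})+q^{-2}\big[E\{s'(\xi-\xi^*)\}\big]^2B_2(\|s'\|_2).
\]
Taking $s'=0$ proves the first inequality of \eqref{eq:mm}. If $V(\Phi_{J_+})>V(\Phi_{J_\infty})$, Lemma~\ref{lem:tan} shows that $\xi-\xi^*$ is not orthogonal to $\Sc_{J_+}$. Every element of $\Sc_{J_+}$ has an admissible nonzero multiple, so $s'$ can be chosen to make the last term positive. This proves strictness and completes the proof of Theorem~\ref{thm:mm}.\hfill$\square$

\end{document}
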